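# DENSE HIERARCHICAL TENSORS AND TENSOR RINGS OF SPARSE GRID COMPLEXITY FOR FUNCTIONS OF MIXED SOBOLEV SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how many coefficients a tensor format with dense cores needs to approximate functions of dominating mixed smoothness $p\in\mathbb N$, on the $d$-fold product of the unit cube in $\mathbb R^n$, up to the $L^2$-error $\varepsilon$. The usual hierarchical format is more expensive than sparse grids by a power of $\varepsilon^{-1}$. We show that this gap closes once the variables are split into binary digits. Every regular sparse grid space lies in a dense tensor train format whose size is at most $Cd^2$ times its dimension. For $H^p_{\mathrm{mix}}$, truncated singular value decompositions attain the cost $\varepsilon^{-n/p}|\log\varepsilon|^{d-1}$, and no tree format fixed in advance has a smaller order. If the mixed derivatives are only in $L^\tau$, where $1\le\tau<2$ and $p/n>1/\tau-1/2$, the best trees achieve exactly half of the gain in rate that adaptive sparse grids offer, even if the tree is adapted to the function. One additional edge recovers the other half: dense tensor rings match adaptive sparse grids up to logarithmic factors.

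2020 *Mathematics Subject Classification.* Primary 41A46; Secondary 41A63, 15A69, 46E35.

*Key words and phrases.* Hierarchical tensor decomposition, tensor ring, sparse grids, tensorization, cost complexity.

## 1. Introduction

Low-rank tensor formats and sparse grids are two standard tools for approximating functions on a product domain $\Omega^d$ with $\Omega\subset\mathbb R^n$. A hierarchical tensor format consists of a few dense arrays, the *cores*, and the singular value decomposition fits them to the function at hand. One would like to know whether this flexibility has a price when the function offers nothing but the mixed smoothness for which sparse grids were designed. We measure the price by the number of stored coefficients. The word *essentially* will always mean up to logarithmic factors.

Gajendran, Harbrecht, and von Rickenbach [9] have analyzed the truncated hierarchical decomposition in $H^p_{\mathrm{mix}}(\Omega^d)$. By their estimate (2.9), ranks $R\sim\varepsilon^{-n/(2p)}$ essentially suffice for the accuracy $\varepsilon$. Each core has $R^3$ entries and each leaf has $R\,\varepsilon^{-n/p}$ entries, so the cost is essentially $\varepsilon^{-3n/(2p)}$. The same exponent appears in [4, 21]; see also [12, 13]. Sparse grids [7] need only

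$$\varepsilon^{-n/p}\,|\log\varepsilon|^{d-1}\tag{1.1}$$

coefficients. This discrepancy is pointed out in [4, Remark 3.9] and [13, Section 4].

The known remedy is to give up dense storage, and this has remained so for *tensorized* formats [16, 18], in which the variables are split into their digits. Ali and Nouy [1, 2] have developed the approximation theory of these formats. For mixed smoothness, they obtain the optimal rate with sparse cores, while their rate for dense cores falls short by a dimension dependent factor between $1/2$ and $1$, see [1, Section 7]. The loss reappears in the learning rates of [17].

We show that sparse cores are not needed. Let the mixed derivatives up to order $p$ be in $L^\tau$ with $1\le\tau\le2$, put $s=p/n$ and $\beta=1/\tau-1/2$, and assume $s>\beta$. For the unit cube $\Omega$ and tensorized formats with dense cores, we prove the following.

1. *Trees match sparse grids.* Every regular sparse grid space is contained in a tensor train format whose size is at most $Cd^2$ times its dimension, with $C$ independent of $d$ and of the level. For $\tau=2$, a sweep of truncated singular value decompositions attains the cost (1.1), including the power of the logarithm. This order is optimal among all trees and ranks fixed in advance.

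2. *No tree matches adaptive sparse grids.* For $\tau<2$, regular sparse grids essentially converge with the rate $s-\beta$ and adaptive ones with the rate $s$, compare [15]. The best possible rate for trees is $s-\beta/2$, even if the tree and the ranks depend on the function.

3. *One loop suffices.* Closing the train to a ring essentially gives the rate $s$, which no format fixed in advance can exceed. This uses a limit of rings with unbounded cores. Without the limit, we obtain every rate below $s$.

Splitting the variables is necessary. For $\tau=2$ and $d\ge2$, every network that keeps them intact costs at least a multiple of $\varepsilon^{-3n/(2p)}$.

Covering a hyperbolic cross by few rows and columns is a known way to bound ranks, see [4, 13, 14, 21]. What we add is that the squared ranks can be summed over all digits without losing a logarithm, and that König's theorem turns such coverings into a lower bound for all trees. The device behind the rings comes from algebraic complexity theory. It is due to Strassen [22] for the triangle, compare [6, Section 1.2], and to Vrana and Christandl [23] for general graphs. Its exact variant follows Behrend [5] and Ruzsa and Szemerédi [20]. We include a proof because we need the dependence on the length of the ring.

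Section 2 introduces the function spaces and the formats. In Section 3, we represent sparse grid functions by trains and rings. Section 4 contains the error analysis of the truncated decomposition and Section 5 the lower bounds. We derive the cost complexities in Section 6 and conclude in Section 7. Appendix A provides the required dimension estimates.

We write $A\lesssim B$ if $A\le CB$ with a constant that depends only on $n$, $d$, $p$, $\tau$, and the polynomial order. The symbols $\gtrsim$ and $\sim$ are used accordingly. Constants are written out wherever their dependence on $d$ matters.

## 2. Preliminaries

2.1. **Notation.** Let $n,d\in\mathbb N$, $\Omega=[0,1)^n$, $D=\{0,1\}^n$, and $b=2^n$. For $k\in\mathbb N_0$, each $x\in\Omega$ has a unique expansion

$$x=\sum_{\ell=1}^k2^{-\ell}\xi_\ell+2^{-k}y,\qquad \xi_\ell\in D,\quad y\in\Omega .$$

We call the $\xi_\ell$ *digits*, their entries *bits*, and $y$ the *remainder*. Let $X_k$ be the space of functions on $D^k$, equipped with the uniform probability measure. It has dimension $b^k$, and the expansion identifies $L^2(\Omega)$ isometrically with $X_k\otimes L^2(\Omega)$. The $L^2$-norm is denoted by $\|\cdot\|$, and $|\boldsymbol j|=j_1+\dots+j_d$ for $\boldsymbol j\in\mathbb N_0^d$.

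2.2. **Sobolev spaces.** For $p\in\mathbb N$ and $1\le\tau\le2$, the space $W^{p,\tau}_{\mathrm{mix}}$ consists of the real functions on $\Omega^d$ with $\partial_{x_1}^{\alpha_1}\cdots\partial_{x_d}^{\alpha_d}f\in L^\tau$ whenever all $|\alpha_i|\le p$. In particular, $W^{p,2}_{\mathrm{mix}}=H^p_{\mathrm{mix}}=\bigotimes_{i=1}^dH^p(\Omega)$. We always assume

$$s:=\frac pn>\beta:=\frac1\tau-\frac12 .$$

2.3. **Sparse grids.** Fix an integer $r>p$. Let $\Pi$ be the space of polynomials of total degree less than $r$, and let $\mu=\dim\Pi$. Then $V_j=X_j\otimes\Pi$ is the space of piecewise polynomials on the mesh of width $2^{-j}$. With $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$, there holds

$$W_j=X_k\otimes W_{j-k},\qquad 0\le k<j.\tag{2.1}$$

We fix orthonormal bases of $W_0$ and $W_1$. Multiplying the latter by the normalized indicators of the points of $D^{j-1}$ gives an orthonormal basis of $W_j$, compare [3]. The $d$-fold products of these basis functions are called *wavelets*. We write $V_{\boldsymbol j}$ and $W_{\boldsymbol j}$ for the tensor product spaces and $Q_{\boldsymbol j}$ for the orthogonal projection onto $W_{\boldsymbol j}$.

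Given weights $w_i:\mathbb N_0\to[0,\infty)$ which tend to infinity, the *weighted sparse grid space* is

$$\widehat V_J^{\boldsymbol w}=\bigoplus_{w_1(j_1)+\dots+w_d(j_d)\le J}W_{\boldsymbol j}.$$

The choice $w_i(j)=j$ with $J\in\mathbb N_0$ gives the *regular* space $\widehat V_J$. We denote its dimension by $N_d(J)$ and set $N_0(J)=1$. In Appendix A, we verify that $N_d(J)\sim b^J(1+J)^{d-1}$ and that, for $1\le i<d$,

$$N_i(t)\,N_{d-i}(t')\le\mu N_{d-1}(t+t'),\qquad (J+1)\,\mu N_{d-1}(J)\le2(d-1)\,N_d(J).\tag{2.2}$$

Since $r>p$, tensorizing the standard multiscale estimate for $H^p(\Omega)$, see [8], yields

$$\sum_{\boldsymbol j}4^{p|\boldsymbol j|}\|Q_{\boldsymbol j}f\|^2\lesssim\|f\|^2_{H^p_{\mathrm{mix}}}.\tag{2.3}$$

For $\tau<2$, we use the following standard adaptive approximation.

**Lemma 2.1.** *Let $\|f\|_{W^{p,\tau}_{\mathrm{mix}}}\le1$, $J\in\mathbb N$, and $1\le M\le b^J$. There are $g_0\in\widehat V_J$ and a linear combination $g_1$ of $\lesssim MJ^{d-1}$ wavelets with $|\boldsymbol j|\le J+J/(s-\beta)$ such that*

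$$\|f-g_0-g_1\|\lesssim J^{(d-1)/2}\,b^{-(s-\beta)J}M^{-\beta}.$$

*Proof.* Put $\sigma=s-\beta$. The Bramble–Hilbert lemma, applied in each variable, gives $\|Q_{\boldsymbol j}f\|_{L^\tau}\lesssim b^{-s|\boldsymbol j|}$. By scaling, the vector $c_{\boldsymbol j}$ of wavelet coefficients satisfies $\|c_{\boldsymbol j}\|_{\ell^\tau}\lesssim b^{-\sigma|\boldsymbol j|}$. In particular, $f\in L^2$.

Let $g_0$ be the projection of $f$ onto $\widehat V_J$. For $|\boldsymbol j|=J+u$ with $u\ge1$, we keep the $m_u=\lfloor Mb^{-\sigma u}\rfloor$ largest entries of $c_{\boldsymbol j}$. Note that $m_u=0$ for $u>J/\sigma$. By Stechkin's lemma and $\beta\le1/2$, the discarded entries have $\ell^2$-norm at most

$$(m_u+1)^{-\beta}\|c_{\boldsymbol j}\|_{\ell^\tau}\lesssim M^{-\beta}b^{-\sigma J}b^{-\sigma u/2}.$$

There are $\lesssim(J+u)^{d-1}$ such $\boldsymbol j$, so summation over $u$ proves the claim. □

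2.4. **Tensor formats.** For *depths* $\boldsymbol K\in\mathbb N_0^d$, a function in $V_{\boldsymbol K}$ is a tensor. Its *modes* are the bits of the first $K_i$ digits $\xi_{i,k}$ of each $x_i$, of dimension $2$, and the remainders $y_i$, of dimension $\mu$.

A *format* $\mathcal F$ is specified by depths, a finite connected graph, an assignment of each mode to a vertex, and a rank $R_e\in\mathbb N$ for each edge. Every vertex carries a real core with one index for each of its edges and modes. We identify $\mathcal F$ with the cone of all functions obtained by multiplying such cores and summing over the edge indices. The *size* $|\mathcal F|$ is the total number of entries of the cores, zeros included.

If the graph is a tree, we speak of a *tree format*. Each edge then splits the modes into two sets, and $g\in V_{\boldsymbol K}$ belongs to $\mathcal F$ if and only if, for every edge $e$, the corresponding matrix has rank at most $R_e$, see [14, 19]. The format in [9] is the case where all modes of $x_i$ sit at the $i$-th leaf of a binary tree.

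A *train* is the path with $L=\sum_i(K_i+1)$ vertices which carry, in this order,

$$\xi_{1,1},\dots,\xi_{1,K_1},\,y_1,\ \dots,\ \xi_{d,1},\dots,\xi_{d,K_d},\,y_d .$$

For $0\le k\le K_i$, the *cut* $(i,k)$ separates $(x_1,\dots,x_{i-1},\xi_{i,1},\dots,\xi_{i,k})$ from the other modes. Apart from $(1,0)$, the cuts correspond to the edges. A train with ranks $R_{i,k}\ge1$ thus satisfies

$$|\mathcal F|\le\max\{b,\mu\}\sum_{i=1}^d\sum_{k=0}^{K_i}R_{i,k}^2 .\tag{2.4}$$

A wavelet has rank at most $\mu$ at every cut. Indeed, its $i$-th factor lies in $X_k\otimes\Pi$ if $j_i\le k$, and it is an elementary tensor if $j_i>k$. A *ring* is a train with one more edge, which joins the last vertex to the first.

The lower bounds use two simple modifications of a tree.

**Lemma 2.2.** *Let $\mathcal F$ be a tree format.*

*(i) For each $i$, it is contained in a tree format with depth $K_i+1$ and size $|\mathcal F|+b\mu^2$.*

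*(ii) It is contained in a tree format with the same depths and of size at most $4|\mathcal F|$ in which no vertex has more than three edges of rank greater than one.*

*Proof.* (i) We turn the mode $y_i$ into an edge of rank $\mu$ and attach a new vertex, whose core can represent the embedding $\Pi\subset X_1\otimes\Pi$.

(ii) Let a vertex with too many edges have the index dimensions $m_1,\dots,m_\Delta\ge2$, ignoring indices of dimension one. Put $M_t=m_1\cdots m_t$ and $M=M_\Delta$. Any core at this vertex can be written as a path with one of these indices per vertex and with the ranks $\min\{M_t,M/M_t\}$. The $t$-th new core has at most $\min\{M_t^2,(M/M_{t-1})^2,M\}$ entries. The cores with $M_t\le\sqrt M$ contribute at most $4M/3$ in total, and so do those with $M_{t-1}\ge\sqrt M$. At most one core remains. □

## 3. Dense representation of sparse grid functions

3.1. **Trains.** Consider a matrix whose rows and columns carry weights and are sorted by increasing weight. Its *staircase* $Y$ is the union of the squares $[x-1,x]\times[y-1,y]$ for which the weights of row $x$ and column $y$ add up to at most $J$. We assume that its area $|Y|$ is positive and finite, and we define

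$$\rho_Y(t)=\max\big\{\rho\ge0:\ [0,\rho/t]\times[0,\rho t]\subset Y\big\},\qquad t>0 .$$

**Lemma 3.1.** *A matrix supported in $Y$ has rank at most $2\rho_Y(1)$. Moreover,*

$$\sum_{k=0}^\infty\rho_Y(b^k)^2\le2|Y|.\tag{3.1}$$

*Proof.* The number $\rho=\rho_Y(1)$ is an integer, and the entry $(\rho+1,\rho+1)$ lies outside of $Y$. Hence the first $\rho$ rows and the first $\rho$ columns cover $Y$.

The rectangle which defines $\rho_Y(b^k)$ has the area $\rho_Y(b^k)^2$. The fraction $1-1/b\ge1/2$ of it lies in the sector $b^{2k-1}<y/x<b^{2k+1}$. These sectors are disjoint, which gives (3.1). □

Moving a cut past one digit multiplies the number of rows by $b$ and, on the finer levels, divides the number of columns by $b$. Therefore, (3.1) controls all cuts within one variable at once.

**Theorem 3.2.** *Let $\{0\}\ne\widehat V_J^{\boldsymbol w}\subset V_{\boldsymbol K}$ have the dimension $N$. Then this space is contained in a train whose ranks satisfy*

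$$\sum_{i,k}R_{i,k}^2\le24\,\mu^2LN .\tag{3.2}$$

*For the regular space $\widehat V_J$ and $K_1=\dots=K_d=J$, there holds*

$$\sum_{i,k}R_{i,k}^2\le32\,\mu^2d^2N .\tag{3.3}$$

*The size of the train is at most $\max\{b,\mu\}$ times these bounds.*

*Proof.* For $0\le i\le d$, we arrange the wavelet coefficients of $g\in\widehat V_J^{\boldsymbol w}$ in a matrix. The rows are the wavelets in $x_1,\dots,x_i$, with the weights $w_1(j_1)+\dots+w_i(j_i)$, and the columns are those in $x_{i+1},\dots,x_d$, weighted likewise. This matrix is supported in a staircase $Y_i$ of area $N$. We abbreviate $\rho_i=\rho_{Y_i}$.

Fix a cut $(i,k)$ and split $g=g'+g''$, where $g'$ collects the terms with $j_i\le k$. By Lemma 3.1, $g'$ is a sum of at most $2\rho_i(1)$ products of a function in $L^2(\Omega^{i-1})\otimes X_k\otimes\Pi$ and a function of $x_{i+1},\dots,x_d$. Its rank at the cut is thus at most $2\mu\rho_i(1)$.

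By (2.1), the matrix of $g''$ at the cut has the rows $(\alpha,\xi)$, where $\alpha$ is a row of $Y_{i-1}$ and $\xi\in D^k$. We give them the weight of $\alpha$. Its columns are the basis functions of $W_{j_i-k}\otimes W_{j_{i+1}}\otimes\dots\otimes W_{j_d}$ with $j_i>k$. We give them the weight $w_i(j_i)+\dots+w_d(j_d)$. The matrix is then again supported in a staircase.

Suppose that this staircase contains a square of $\rho$ rows and $\rho$ columns. The rows involve at least $\rho b^{-k}$ different $\alpha$. The columns, multiplied by the indicators of the points of $D^k$, give $\rho b^k$ different columns of $Y_{i-1}$ with the same weights. All these pairs belong to $Y_{i-1}$, so $Y_{i-1}$ contains $[0,\rho b^{-k}]\times[0,\rho b^k]$. This means $\rho\le\rho_{i-1}(b^k)$. By Lemma 3.1, we may therefore choose

$$R_{i,k}=\big\lfloor2\mu\rho_i(1)+2\rho_{i-1}(b^k)\big\rfloor,$$

and (3.1) yields

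$$\sum_{i,k}R_{i,k}^2\le8\mu^2\sum_{i=1}^d(K_i+1)\,\rho_i(1)^2+16\,dN.\tag{3.4}$$

Since $\rho_i(1)^2\le N$ and $d\le L$, we obtain (3.2).

In the regular case, let $1\le i<d$ and let $t$ be the weight of the row with number $\rho_i(1)$. The column with this number has weight at most $J-t$. Hence (2.2) gives

$$\rho_i(1)^2\le N_i(t)N_{d-i}(J-t)\le\mu N_{d-1}(J)\le\frac{2(d-1)}{J+1}\,N.\tag{3.5}$$

Furthermore, $\rho_d(1)=1$ and $J+1\le N$. The sum on the right of (3.4) is thus at most $2d^2N$, which proves (3.3). □

**Remark 3.3.** A balanced binary tree achieves the same up to logarithms if it separates scales instead of variables. Let $J=2^m$. The vertices on level $\ell$ correspond to the residue classes modulo $2^\ell$. Each class collects the digits $\xi_{i,k}$ of all variables whose index $k$ lies in it, and the remainders go with $k=J$.

For $|\boldsymbol j|\le J$, a class contains at most $2^{m-\ell}+d$ digits with $k\le j_i$. A function in $V_{\boldsymbol j}$ depends polynomially on the contribution of the other modes of this class to each $x_i$, so its rank is at most $\mu^db^{2^{m-\ell}+d}$. The ranks of $\widehat V_J$ are therefore $\lesssim J^{d-1}b^{2^{m-\ell}}$. This is the pattern found in [9, Section 5.1] for *isotropic* smoothness, and the summation there shows that the size is essentially $b^J$.

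3.2. **Rings.** When $N$ trains are added, the ranks in general grow by the factor $N$ and the size by $N^2$. In a ring, the ranks need only grow roughly like $\sqrt N$.

**Lemma 3.4.** *Let $g_1,\dots,g_N$ belong to the train with $L\ge2$ vertices and all ranks equal to $R$, and let $g=g_1+\dots+g_N$.*

*(i) The function $g$ lies in the closure of a ring with ranks at most $3R\sqrt{LN}$.*

*(ii) For each integer $\kappa\ge2$, it lies in a ring with ranks at most $R\,(4L)^\kappa N^{\frac12+\frac1{2(\kappa-1)}}$. All nonzero entries of its cores can be taken to be entries of the cores of the $g_\nu$.*

*Proof.* Write $g_\nu=G_{\nu,1}\cdots G_{\nu,L}$, where the matrix $G_{\nu,k}$ depends on the modes at the $k$-th vertex. We give the summands distinct labels $(a_\nu,c_\nu)\in\mathbb Z^\kappa\times\mathbb Z^\kappa$, where $\kappa\ge1$ for now, and define the positions $z_k(\nu)=a_\nu+kc_\nu$ for $0\le k<L$.

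For $\delta>0$, we form block matrices $G_k$, indexed by positions, with the blocks

$$G_k\big[z_{k-1}(\nu),z_k(\nu)\big]=\delta^{|c_\nu|^2}G_{\nu,k}\quad(k<L),\qquad G_L\big[z_{L-1}(\nu),z_0(\nu)\big]=\delta^{-(L-1)|c_\nu|^2}G_{\nu,L}.$$

Here $|\cdot|$ is the Euclidean norm, and all other blocks vanish. No block is assigned twice, since two of the positions determine the label. These cores represent the function $\operatorname{tr}(G_1\cdots G_L)$ in a ring.

The trace is a sum over the sequences $(\nu_1,\dots,\nu_L)$ with $z_k(\nu_k)=z_k(\nu_{k+1})$ for $1\le k<L$ and $z_0(\nu_L)=z_0(\nu_1)$. Telescoping gives $c_{\nu_1}+\dots+c_{\nu_{L-1}}=(L-1)c_{\nu_L}$. Hence the exponent of $\delta$ in such a term is

$$\sum_{k<L}|c_{\nu_k}|^2-(L-1)|c_{\nu_L}|^2=\sum_{k<L}|c_{\nu_k}-c_{\nu_L}|^2.\tag{3.6}$$

It vanishes if and only if all $c_{\nu_k}$ agree. In this case, the $a_{\nu_k}$ agree as well, so that $\nu_1=\dots=\nu_L$. Thus the trace tends to $g$ as $\delta\to0$.

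For (i), we take $\kappa=1$, $0\le a<\lceil\sqrt{LN}\rceil$, and $0\le c<\lceil\sqrt{N/L}\rceil$. This gives at least $N$ labels and at most $3\sqrt{LN}$ positions.

For (ii), we take $a,c\in\{0,\dots,m-1\}^\kappa$ and restrict $c$ to the most frequent value of $|c|^2$. The left-hand side of (3.6) then always vanishes, so the trace equals $g$ for $\delta=1$. There are at least $m^{2\kappa-2}/\kappa$ labels and at most $(Lm)^\kappa$ positions. The choice $m=\lceil(\kappa N)^{1/(2\kappa-2)}\rceil$ gives the stated ranks. □

As wavelets have ranks at most $\mu$, a single ring competes with all adaptive sparse grids of a given cardinality and depth.

**Corollary 3.5.** *For all depths $\boldsymbol K$ with $L\ge2$ and all $N\in\mathbb N$, there is a ring of size at most $9\mu^2\max\{b,\mu\}L^2N$ whose closure contains every linear combination of $N$ wavelets from $V_{\boldsymbol K}$.*

## 4. Error analysis

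The usual error bound for the truncated hierarchical decomposition [11, 19] loses the factor $\sqrt{L-1}$, which here grows with the accuracy. For $H^p_{\mathrm{mix}}$, this loss can be avoided by choosing the order of the truncations.

Let $J\in\mathbb N$, $K_1=\dots=K_d=J$, and $N=N_d(J)$. We define

$$\gamma=\sqrt{\mu N_{d-1}(J)},\qquad\gamma_k=\gamma+\min\{b^k,N^{3/4}b^{-k/2}\},$$

and the ranks $R_0=\lfloor2\gamma\rfloor$ and $R_k=\mu R_0+\lfloor2\gamma_k\rfloor$ for $1\le k\le J$. Let $F_0$ be the orthogonal projection of $f$ onto $V_{\boldsymbol K}$. For $i=1,\dots,d$, we perform two steps.

(a) Truncate the singular value decomposition of $F_{i-1}$ at the cut $(i+1,0)$ to the rank $R_0$, and call the result $\widetilde F_i$. For $i=d$, put $\widetilde F_d=F_{d-1}$.

(b) Starting from $\widetilde F_i$, truncate successively at the cuts $(i,1),\dots,(i,J)$ to the ranks $R_1,\dots,R_J$, and call the result $F_i$.

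**Theorem 4.1.** *For $f\in H^p_{\mathrm{mix}}$, the function $F_d$ lies in the train with the ranks $R_{i,k}=R_k$. This train has size $\lesssim N_d(J)$, and*

$$\|f-F_d\|\lesssim2^{-pJ}\|f\|_{H^p_{\mathrm{mix}}}.$$

*Proof.* Let $\|f\|_{H^p_{\mathrm{mix}}}=1$, and let $e_{i,k}(F,R)$ be the error of the best rank $R$ approximation of $F$ at the cut $(i,k)$. A truncation can be written as an orthogonal projection on the left side of its cut, and also as one on the right side. It therefore increases neither the rank nor the errors $e_{i,k}$ at any other cut. Hence $F_d$ has the stated ranks. The size follows from (2.2) and (2.4), since

$$\sum_{k=0}^JR_k^2\lesssim(J+1)N_{d-1}(J)+\sum_{k\ge1}\min\{b^{2k},N^{3/2}b^{-k}\}\lesssim N .$$

By (2.3), both $\|f-F_0\|$ and the distance from $F_0$ to $\widehat V_J$ are $\lesssim2^{-pJ}$. By Lemma 3.1 and (3.5), the functions in $\widehat V_J$ have rank at most $R_0$ between two variables. For $i<d$, we conclude

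$$\|F_{i-1}-\widetilde F_i\|\le e_{i+1,0}(F_0,R_0)\lesssim2^{-pJ}.$$

In step (b), the left projections are nested, so the increments are orthogonal, compare [19]. Thus

$$\|\widetilde F_i-F_i\|^2\le\sum_{k=1}^Je_{i,k}(\widetilde F_i,R_k)^2 .\tag{4.1}$$

We write the truncations for the earlier variables as left projections and that of step (a) as a right projection. This gives $\widetilde F_i=(A\otimes I\otimes P)F_0$, where $A$ is a contraction on $L^2(\Omega^{i-1})$ and $P$ is an orthogonal projection of rank at most $R_0$ on $L^2(\Omega^{d-i})$.

Split $F_0=F'+F''$ into the terms with $j_i\le k$ and with $j_i>k$. The image of $F'$ has its right factors in $\Pi\otimes\operatorname{ran}P$, and so has rank at most $\mu R_0$ at the cut $(i,k)$. Therefore

$$e_{i,k}(\widetilde F_i,R_k)\le e_{i,k}(F'',\lfloor2\gamma_k\rfloor).$$

With each $\boldsymbol j$, we associate the numbers

$$x=N_{i-1}(j_1+\dots+j_{i-1}),\qquad y=N_{d-i+1}(j_i+\dots+j_d).$$

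By (2.1), a term $Q_{\boldsymbol j}f$ of $F''$ has its left factors in a space of dimension $b^kx$ and its right factors in a space of dimension at most $b^{-k}y$. As $\boldsymbol j$ varies, these spaces form two nested sequences. Hence the terms with $\min\{b^kx,b^{-k}y\}\le\gamma_k$ add up to a function of rank at most $2\gamma_k$. We approximate $F''$ by this function and count for how many $k$ a given term is omitted.

If $i\ge2$, an omitted term satisfies $\gamma/x<b^k<y/\gamma$. By (2.2), the ratio of these two bounds is at most $N_{d-1}(|\boldsymbol j|)/N_{d-1}(J)$.

If $i=1$, then $x=1$ and $y=N_d(|\boldsymbol j|)$, and an omitted term satisfies $\sqrt N<b^k<\sqrt N\,(y/N)^2$.

In both cases, a term with $|\boldsymbol j|\le J$ is never omitted, while a term with $|\boldsymbol j|=J+u$, $u\ge1$, is omitted $\lesssim u$ times. With (2.3) and (4.1), we arrive at

$$\|\widetilde F_i-F_i\|^2\lesssim\sum_{u\ge1}u\sum_{|\boldsymbol j|=J+u}\|Q_{\boldsymbol j}f\|^2\lesssim4^{-pJ}.$$

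The triangle inequality completes the proof. □

## 5. Lower bounds

The worst case error of a format is

$$E_\tau(\mathcal F)=\sup_{\|f\|_{W^{p,\tau}_{\mathrm{mix}}}\le1}\ \inf_{g\in\mathcal F}\|f-g\|.$$

From now on, $\varepsilon>0$ is assumed to be sufficiently small.

5.1. **Square integrable derivatives.** Let $\widehat V_J^0$ be the regular sparse grid space built from piecewise constants. We first pass from $H^p_{\mathrm{mix}}$ to this space.

**Lemma 5.1.** *There is $c>0$ such that, if $E_2(\mathcal F)\le c\,2^{-pJ}$, then each $h\in\widehat V_J^0$ admits $g\in\mathcal F$ with $\|h-g\|\le\frac12\|h\|$.*

*Proof.* Let $\|h\|=1$ and extend $h$ by zero. The Haar decomposition characterizes $H^t(\mathbb R^n)$ for $0<t<1/2$, see [8]. Tensorizing this for $t=1/4$ gives

$$\|\omega^{1/4}\widehat h\|\lesssim2^{J/4},\qquad\omega(\zeta)=\prod_{i=1}^d(1+|\zeta_i|^2)^{1/2},$$

where $\widehat h$ is the Fourier transform. Define $f$ by restricting $\widehat h$ to the set $\{\omega\le A2^J\}$. For a sufficiently large constant $A$, we have $\|h-f\|\le1/4$ and $\|f\|_{H^p_{\mathrm{mix}}}\lesssim2^{pJ}$. Since $\mathcal F$ is a cone, it contains $g$ with $\|f-g\|\le1/4$ if $c$ is small enough. □

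For a set $\nu$ of bits, the Walsh function $\chi_\nu$ is $-1$ raised to the sum of these bits. The piecewise constants on level $j$ are spanned by the Walsh functions in the first $j$ digits. Thus $\widehat V_J^0$ has an orthonormal basis $\{\chi_\nu:\nu\in\Lambda\}$ with $|\Lambda|\sim b^J(1+J)^{d-1}$. These functions factorize over every splitting of the modes.

**Proposition 5.2.** *Let $d\ge2$, and let $\mathcal F$ be a format on any graph in which, for each $i$, all modes of $x_i$ sit at a single vertex $v_i$. Then $E_2(\mathcal F)\le\varepsilon$ implies $|\mathcal F|\gtrsim\varepsilon^{-3n/(2p)}$.*

*Proof.* Take the largest $J$ with $\varepsilon\le c\,2^{-pJ}$, so that $b^J\sim\varepsilon^{-n/p}$. We have $\dim V_{K_i}\ge b^J$. Otherwise, some nonzero $h\in\widehat V_J^0$, depending only on $x_i$, would be orthogonal to $\mathcal F$, contrary to Lemma 5.1. If $v_1=v_2$, we are done.

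Otherwise, let $h=\sum_\nu\chi_\nu(x_1)\chi_\nu(x_2)$, summed over the Walsh functions in the first $\lfloor J/2\rfloor$ digits. When $v_1$ is separated from the other vertices, $h$ has $b^{\lfloor J/2\rfloor}$ singular values, all equal to one. By Lemma 5.1, the product of the ranks at $v_1$ is at least $\frac34b^{\lfloor J/2\rfloor}$. The core at $v_1$ thus has $\gtrsim b^{3J/2}$ entries. □

**Theorem 5.3.** *Every tree format with $E_2(\mathcal F)\le\varepsilon$ satisfies $|\mathcal F|\gtrsim\varepsilon^{-n/p}|\log\varepsilon|^{d-1}$.*

*Proof.* Choose $J$ as before. By Lemma 2.2, $\mathcal F$ is contained in a tree format $\mathcal F'$ with all depths at least $J$, with at most three edges of rank greater than one at each vertex, and with $|\mathcal F'|\le4(|\mathcal F|+b\mu^2dJ)$.

Let an edge $e$ split the modes into $S$ and its complement. We regard $\Lambda$ as the edge set of a bipartite graph, in which $\nu$ joins $\nu\cap S$ to $\nu\setminus S$. Let $M_e$ be the cardinality of a maximum matching. The sum of the $\chi_\nu$ over this matching has $M_e$ singular values, all equal to one. Lemma 5.1 thus gives $M_e-R_e\le M_e/4$, that is,

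$$M_e\le\tfrac43R_e.$$

In particular, $M_e=1$ if $R_e=1$. By König's theorem, the bipartite graph has a vertex cover $C_e$ of cardinality $M_e$.

Now fix $\nu\in\Lambda$. Each edge $e$ of the tree has a side on which the restriction of $\nu$ belongs to $C_e$. We orient $e$ away from such a side. An oriented tree has a vertex $v$ without outgoing edges. Hence $\nu$ is determined by one element of $C_e$ for each edge $e$ at $v$, together with its restriction to the modes at $v$. If $m_v$ is the product of the dimensions of these modes, we obtain

$$|\Lambda|\le\sum_vm_v\prod_{e\ni v}M_e\le\big(\tfrac43\big)^3|\mathcal F'| .$$

Since $|\Lambda|\sim b^JJ^{d-1}$, the claim follows. □

5.2. **Derivatives in $L^\tau$.** Fix a smooth function $\phi$ with integral one and compact support in the interior of $\Omega$. For $\xi\in D^k$, let $\phi_\xi$ be the function of $x_1$ which equals $\phi(y)$ if $x_1$ has the leading digits $\xi$ and the remainder $y$, and which vanishes otherwise. Let $T_\xi(g)$ be the mean value of $g$ over the set where $x_1$ has the leading digits $\xi$. For $Z\subset D^k$ and arbitrary signs, there holds

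$$\Big\|\sum_{\xi\in Z}\pm\phi_\xi\Big\|_{W^{p,\tau}_{\mathrm{mix}}}\lesssim b^{sk}\big(|Z|b^{-k}\big)^{1/\tau},\qquad b^{-k}\sum_{\xi\in D^k}T_\xi(g)^2\le\|g\|^2.\tag{5.1}$$

The key ingredient is a sparse tensor which is expensive for all trees simultaneously.

**Lemma 5.4.** *For $m\ge6$, there is $Z\subset\{0,1\}^m$ with $\frac12\le2^{-m/2}|Z|\le\frac32$ and the following property. If a tensor $T$ with $m$ binary modes satisfies $\|T-\mathbf 1_Z\|_{\ell^2}\le\frac12|Z|^{1/2}$, then every representation of $T$ on a tree has a core with at least $2^m/(8m)^6$ entries.*

*Proof.* We put each point into $Z$ independently with probability $2^{-m/2}$. Prescribe the bits in a set $S\subset\{1,\dots,m\}$, and let $U$ be the number of points of $Z$ with these bits. Its mean is $\lambda=2^{m/2-|S|}$, and $\mathbb E\,2^U\le e^\lambda$. Hence

$$U\le4m\max\{1,2^{m/2-|S|}\}\tag{5.2}$$

fails with probability at most $4^{-m}$. There are $3^m$ prescriptions. By Chebyshev's inequality, the bounds on $|Z|$ fail with probability at most $4\cdot2^{-m/2}\le1/2$. Thus some $Z$ satisfies all these conditions.

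Let $|S|\le m/2$, and consider the matrix of $\mathbf 1_Z$ which separates $S$ from its complement. Its squared spectral norm is at most the largest row sum times the largest column sum. By (5.2), this is at most $16m^22^{m/2-|S|}$. The squared singular values add up to $|Z|$. By the Eckart–Young theorem, the corresponding matrix of $T$ therefore has rank at least

$$\frac{\frac34|Z|}{16m^22^{m/2-|S|}}\ge\frac{2^{|S|}}{(8m)^2}.\tag{5.3}$$

Every tree has a vertex $v$ such that each branch at $v$ carries at most $m/2$ modes. We regard these branches and the single modes at $v$ as groups. As long as there are at least four groups, we merge the two with the fewest modes. We end with at most three groups, whose sets of modes partition $\{1,\dots,m\}$ and have at most $m/2$ elements each.

For each group, the product of the dimensions of its indices at $v$ bounds the corresponding rank of $T$. Multiplying the estimates (5.3) gives the claim. □

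**Theorem 5.5.** *There is a single function $f\in W^{p,\tau}_{\mathrm{mix}}$ such that every tree format with $\inf_{g\in\mathcal F}\|f-g\|\le\varepsilon$ essentially satisfies*

$$|\mathcal F|\gtrsim\varepsilon^{-1/(s-\beta/2)}.$$

*Proof.* For $j\ge6$, choose disjoint dyadic cubes in $\Omega$ of side length $\sim j^{-2}$, given by the leading digits $\eta_j\in D^{\ell_j}$. Let $Z_j\subset D^j$ be the set from Lemma 5.4 for $m=nj$. We put

$$f_j=\sum_{\xi\in Z_j}\phi_{(\eta_j,\xi)},\qquad\lambda_j=j^{-2}\|f_j\|_{W^{p,\tau}_{\mathrm{mix}}}^{-1},\qquad f=\sum_{j\ge6}\lambda_jf_j .$$

Then $f\in W^{p,\tau}_{\mathrm{mix}}$. By (5.1), $|Z_j|\sim b^{j/2}$, and $b^{\ell_j}\sim j^{2n}$, there is a constant $C$ with

$$\varepsilon_j:=\tfrac12\lambda_j\big(|Z_j|b^{-\ell_j-j}\big)^{1/2}\ge j^{-C}b^{-j(s-\frac1{2\tau}+\frac14)}=j^{-C}b^{-j(s-\beta/2)}.$$

Take the largest $j$ for which the right-hand side exceeds $\varepsilon$, and take $g\in\mathcal F$ with $\|f-g\|\le\varepsilon_j$. By Lemma 2.2(i), we may assume $K_1\ge\ell_j+j$ at the expense of $\mathcal O(j)$ entries.

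The tensor $T(\xi)=\lambda_j^{-1}T_{(\eta_j,\xi)}(g)$, $\xi\in D^j$, arises from $g$ by fixing some modes and averaging over others. Each of these operations acts on a single mode, so $T$ is represented on the same tree by cores which are no larger. By (5.1), it satisfies $\|T-\mathbf 1_{Z_j}\|_{\ell^2}\le\frac12|Z_j|^{1/2}$. Lemma 5.4 yields $|\mathcal F|\gtrsim b^jj^{-6}$, which is the assertion. □

Finally, the classical counting argument limits formats on arbitrary graphs. We use that $m$ real polynomials of degree at most $\Delta$ in $P\le m$ variables attain at most $(8e\Delta m/P)^P$ sign vectors in $\{-1,0,1\}^m$, see [10, 24].

**Proposition 5.6.** *Every format with $E_\tau(\mathcal F)\le\varepsilon$ satisfies $|\mathcal F|\gtrsim\varepsilon^{-1/s}|\log\varepsilon|^{-1}$.*

*Proof.* By (5.1), there is $c>0$ such that all functions $c\,b^{-sk}\sum_{\xi\in D^k}\pm\phi_\xi$ lie in the unit ball. Take the largest $k$ with $\varepsilon<\frac c4b^{-sk}$, and put $m=b^k$ and $P=|\mathcal F|$. We may assume $P\le m$.

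By (5.1), for each choice of signs there is $g\in\mathcal F$ such that all but at most $m/16$ of the numbers $T_\xi(g)$ have the prescribed sign. One sign vector serves at most $\sum_{\ell\le m/16}\binom m\ell\le2^{m/2}$ choices. The $T_\xi(g)$ are polynomials of degree at most $P$ in the $P$ entries of the cores. Hence $(8em)^P\ge2^{m/2}$. □

## 6. Cost complexity

We denote by $\operatorname{cost}_{\mathrm{train}}(\varepsilon)$, $\operatorname{cost}_{\mathrm{tree}}(\varepsilon)$, $\operatorname{cost}_{\mathrm{ring}}(\varepsilon)$, and $\operatorname{cost}_{\mathrm{all}}(\varepsilon)$ the smallest size of a format of the respective kind with $E_\tau(\mathcal F)\le\varepsilon$. The depths, the graph, and the ranks may depend on $\varepsilon$.

6.1. **Cost in the case of square integrable derivatives.** Here we obtain the exact order.

**Theorem 6.1.** *For $H^p_{\mathrm{mix}}(\Omega^d)$, there holds*

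$$\operatorname{cost}_{\mathrm{train}}(\varepsilon)\sim\operatorname{cost}_{\mathrm{tree}}(\varepsilon)\sim\varepsilon^{-n/p}|\log\varepsilon|^{d-1}.$$

*This order is attained by the truncated decomposition of Section 4.*

*Proof.* The upper bound is Theorem 4.1 with $2^{-pJ}\sim\varepsilon$. The lower bound is Theorem 5.3. □

6.2. **Cost in the case of derivatives in $L^\tau$.** Now trees and rings differ by a power of $\varepsilon^{-1}$.

**Theorem 6.2.** *Let $1\le\tau<2$ and $s=p/n>\beta=1/\tau-1/2$. For $W^{p,\tau}_{\mathrm{mix}}(\Omega^d)$, there essentially holds*

$$\operatorname{cost}_{\mathrm{train}}(\varepsilon)\sim\operatorname{cost}_{\mathrm{tree}}(\varepsilon)\sim\varepsilon^{-1/(s-\beta/2)},\qquad\operatorname{cost}_{\mathrm{ring}}(\varepsilon)\sim\operatorname{cost}_{\mathrm{all}}(\varepsilon)\sim\varepsilon^{-1/s}.$$

*The lower bound for trees remains valid if the format may depend on the function.*

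*Proof.* The lower bounds are Theorem 5.5 and Proposition 5.6. For the upper bounds, we use Lemma 2.1 and the depths $K_i=\lfloor J+J/(s-\beta)\rfloor$, so that $L\lesssim J$.

For trains, we choose $M=b^{J/2}$. The error is then $\lesssim J^{(d-1)/2}b^{-(s-\beta/2)J}$. The ranks of $g_0$ satisfy (3.2), and those of $g_1$ are $\lesssim b^{J/2}J^{d-1}$. By (2.4), the sum $g_0+g_1$ lies in a train of size $\lesssim b^JJ^{2d-1}$ which does not depend on $f$.

For rings, we choose $M=b^J$. The error is then $\lesssim J^{(d-1)/2}b^{-sJ}$, and $g_0+g_1$ is a linear combination of $\lesssim b^JJ^{d-1}$ wavelets. By Corollary 3.5, it lies in the closure of a ring of size $\lesssim b^JJ^{d+1}$ which does not depend on $f$.

In both cases, it remains to take the smallest $J$ for which the error bound is at most $\varepsilon$. □

**Remark 6.3.** If part (ii) of Lemma 3.4 is used instead of part (i), then $g_0+g_1$ is represented exactly, and no unbounded scaling of the cores occurs. For any $\eta>0$, a sufficiently large $\kappa$ gives such a ring of size $\mathcal O(\varepsilon^{-1/s-\eta})$.

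**Remark 6.4.** The upper bounds in Theorems 6.1 and 6.2 carry over to bounded Lipschitz domains $\Omega$. It suffices to enclose $\Omega$ in a cube and to apply a Sobolev extension operator in each variable.

## 7. Conclusion

The cost $\varepsilon^{-3n/(2p)}$ of the hierarchical format for $H^p_{\mathrm{mix}}$ is caused by keeping the variables intact. After splitting them into digits, dense cores and truncated singular value decompositions reach the storage complexity of sparse grids, including the logarithmic factor. For less integrable derivatives, the tree itself becomes the obstacle. No tree exceeds the rate $s-\beta/2$, whereas a graph with a single cycle essentially attains the optimal rate $s$.

We have counted stored coefficients only. We make no claim about the number of arithmetic operations, and our rings are built from wavelet coefficients rather than by a truncation procedure. We have also not determined the exact powers of the logarithm for $\tau<2$, nor for $\tau=2$ when the tree and the ranks may depend on the function.

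## Appendix A. Dimension of sparse grid spaces

We prove (2.2). Put $\theta=1-1/b\ge1/2$. Since $\sum_j\dim(W_j)z^j=\mu(1-z)/(1-bz)$, we have

$$\sum_{J\ge0}N_d(J)z^J=\frac1{1-z}\Big(\mu\,\frac{1-z}{1-bz}\Big)^d=\frac{\mu^d}{1-bz}\Big(1+\frac{\theta bz}{1-bz}\Big)^{d-1}.$$

Comparing coefficients gives

$$N_d(J)=\mu^db^J\pi_d(J),\qquad\pi_d(J)=\sum_{\ell=0}^{d-1}\binom{d-1}\ell\binom J\ell\theta^\ell .$$

In particular, $N_d(J)\sim b^J(1+J)^{d-1}$. The computation also applies to piecewise constants, where $\mu=1$.

By Vandermonde's identity, the coefficient of $\theta^\ell$ in $\pi_i(t)\pi_{d-i}(t')$ satisfies

$$\sum_{k+k'=\ell}\binom{i-1}k\binom{d-i-1}{k'}\binom tk\binom{t'}{k'}\le\binom{d-2}\ell\binom{t+t'}\ell .$$

Hence $\pi_i(t)\pi_{d-i}(t')\le\pi_{d-1}(t+t')$, which is the first estimate in (2.2). The second one follows from Pascal's rule:

$$\pi_d(J)=\sum_{\ell=0}^{d-2}\binom{d-2}\ell\theta^\ell\left[\binom J\ell+\theta\binom J{\ell+1}\right]\ge\frac12\sum_{\ell=0}^{d-2}\binom{d-2}\ell\theta^\ell\binom{J+1}{\ell+1}\ge\frac{J+1}{2(d-1)}\,\pi_{d-1}(J).$$
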